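\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\diag}{\operatorname{diag}}
\journal{Journal}

\begin{document}

\begin{frontmatter}
\title{Robust block triangular preconditioning for Neumann boundary control with mixed boundary conditions and rough coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unconstrained Neumann boundary control with distributed observation is considered for diffusion equations with bounded measurable, uniformly elliptic coefficients and mixed boundary conditions. The domain is a Lipschitz polytope of any dimension, and linear elements on quasi-uniform meshes are used. A block triangular preconditioner is built from Robin problems on a sequence of boundary strips. Its spectral bounds are independent of the mesh size $h$ and of the regularization parameter $\beta\in[0,1]$. The strip problems in one application have $O(n)$ unknowns in total, where $n$ is the size of the state equation. On uniformly refined meshes, an inexact version solves the optimality system to accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ operations, uniformly in $\beta$. No elliptic regularity is used. The bounds for the reduced Hessian extend to parabolic control, discretized by the implicit Euler method with mass lumping, if $\beta\ge h^3$ or the time step is at least $h^2$.
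\end{abstract}
\end{frontmatter}

\section{Introduction}

A solver for a PDE-constrained optimal control problem should ideally cost a fixed multiple of a solver for the state equation, whatever the mesh size $h$ and the regularization parameter $\beta$ may be. For distributed control, Sch\"oberl and Zulehner obtained parameter-robust preconditioners from nonstandard norms \cite{SZ}, and Pearson and Wathen obtained them by matching the terms of the Schur complement \cite{PW}. Pearson, Stoll and Wathen carried the matching strategy over to parabolic problems \cite{PSW}. For limited observation, Mardal, Nielsen and Nordaas achieved robustness with the strong form of the state equation and $H^2$-conforming elements \cite{MNN}. Boundary control with standard elements is less well understood.

This paper treats the problem
\begin{equation}\label{obj}
\min_{y,u}\ \frac12\|y-y_d\|^2_{L_2(\Omega)}+\frac\beta2\|u\|^2_{L_2(\Gamma)}
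\end{equation}
subject to
\begin{equation}\label{state}
\left\{
\begin{array}{rl}
-\nabla\cdot(a\nabla y)=f&\text{in }\Omega,\\
y=0&\text{on }\Gamma_D,\\
a\nabla y\cdot\mathbf n=u&\text{on }\Gamma,
\end{array}
\right.
\end{equation}
with zero flux on the rest of the boundary, if any. Here $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected Lipschitz polytope, $y_d,f\in L_2(\Omega)$ and $0\le\beta\le1$. The sets $\Gamma\ne\emptyset$ and $\Gamma_D$ are finite unions of closed $(d-1)$-simplices in $\partial\Omega$ and meet in a set of surface measure zero. The set $\Gamma_D$ may be empty. The matrix $a(x)$ is symmetric and measurable, with eigenvalues in a fixed interval $[a_0,a_1]\subset(0,\infty)$.

For $d=2$ and $a=I$, Wang \cite{Wang} proposed a block triangular preconditioner for a permutation of the optimality system. Its iteration counts were observed to be insensitive to $h$, but they grow as $\beta\to0$. The $\beta$-robust methods of \cite{GMSS,GS} identify the reduced Hessian with a fractional Sobolev norm. This relies on elliptic regularity, which is generally lost at Dirichlet--Neumann junctions, at reentrant corners and for rough coefficients.

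We keep the block triangular form and remove the dependence on $\beta$ without using regularity. For linear elements on quasi-uniform meshes, with $n$ state unknowns, we prove the following.
\begin{itemize}
\item The preconditioned matrix has its spectrum in a fixed positive interval, and GMRES in a suitable inner product converges at a rate independent of $h$ and $\beta$. One application of the preconditioner solves second order problems with $O(n)$ unknowns in total (Theorem \ref{thm:main}).
\item On uniformly refined meshes no exact solves are needed. The optimality system can be solved to accuracy $\varepsilon$ in $O(n\log(1/\varepsilon))$ operations, uniformly in $\beta$ (Theorem \ref{thm:linear}).
\item The preconditioner for the reduced Hessian is also robust for parabolic control with time-dependent rough coefficients. Here the implicit Euler method with mass lumping is used, and $\beta\ge h^3$ or the time step is at least $h^2$ (Theorem \ref{thm:par}).
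\end{itemize}
To our knowledge, no such bounds were known for rough coefficients, or for the Laplacian with general mixed conditions on three-dimensional polyhedra.

The levels of our method are obtained by shrinking the domain towards $\Gamma$ on the same mesh. Dividing the width of a boundary strip by $b$ divides the cost of a state solve by about $b$. After a Robin change of the control variable, it changes the reduced Hessian by a factor of at most $Cb^{2-2\eta}$, with $\eta>0$. Hence $O(b^{1-\eta})$ Chebyshev steps on the thinner strip compensate for the change, and the total cost is a geometric series.

Section 2 describes the discrete problem and earlier methods. Section 3 constructs and analyzes the preconditioner. Section 4 works out two model problems, and Section 5 concludes.

\section{Background}

We write $\|\cdot\|$ for the norm of $L_2(\Omega)$, and a subscript indicates another set of integration. Let $\delta(x)=\operatorname{dist}(x,\Gamma)$, with $\Omega$ scaled so that $\delta\le1$. The positive constants $c$ and $C$ depend only on $\Omega$, $\Gamma$, $\Gamma_D$, $a_0$, $a_1$ and the mesh regularity. We write $A\simeq B$ if $cA\le B\le CA$. For symmetric matrices this is meant in the sense of quadratic forms.

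\subsection{Discretization}

Take a conforming, shape regular, quasi-uniform simplicial mesh that resolves $\Gamma$ and $\Gamma_D$ and has largest diameter $h\le1$. Let $V_h$ be the space of continuous piecewise linear functions vanishing on $\Gamma_D$. Its nodal basis is $\phi_1,\dots,\phi_n$, its nodes are $x_i$, and $n\simeq h^{-d}$. The control space $W_h\neq\{0\}$ consists of the traces of $V_h$ on $\Gamma$. Functions are identified with their coefficient vectors.

Let $M$, $K$, $M_\Gamma$ and $N_\Gamma$ be the matrices of the forms $(y,z)$, $(a\nabla y,\nabla z)$, $(u,v)_\Gamma$ and $(u,z)_\Gamma$, where $y,z\in V_h$ and $u,v\in W_h$. Then $M_\gamma=N_\Gamma M_\Gamma^{-1}N_\Gamma^T$ is the matrix of $(y,z)_\Gamma$. With $\mathbf g_i=(y_d,\phi_i)$ and $\mathbf f_i=(f,\phi_i)$, the optimality system is
\begin{equation}\label{kkt}
\begin{pmatrix}M&0&K\\0&\beta M_\Gamma&-N_\Gamma^T\\K&-N_\Gamma&0\end{pmatrix}
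\begin{pmatrix}y\\u\\p\end{pmatrix}
=\begin{pmatrix}\mathbf g\\0\\\mathbf f\end{pmatrix}.
\end{equation}

\subsection{Previous work}

For $\beta>0$, the Schur complement of (\ref{kkt}) is $KM^{-1}K+\beta^{-1}M_\gamma$. Rees, Dollar and Wathen keep its first term \cite{RDW}. The matching strategy replaces it by
\[
\big(K+\sqrt{h/\beta}\,M_\gamma\big)M^{-1}\big(K+\sqrt{h/\beta}\,M_\gamma\big),
\]
which gives iteration counts depending on both $h$ and $\beta$; see \cite{PSW,Wang}. Wang \cite{Wang} exchanges the first and last block rows of (\ref{kkt}) and preconditions with the upper triangular part. The non-unit eigenvalues are then placed in $[1+ch^3/\beta,\,1+C/(h\beta)]$.

Gon\c{c}alves, Mathew, Sarkis and Schaerer \cite{GMSS} precondition the reduced Hessian of a planar problem with products of the Neumann-to-Dirichlet map. Gon\c{c}alves and Sarkis \cite{GS} prove its equivalence to a combination of negative Sobolev norms on convex polygons and derive robust multilevel methods. Section \ref{sec:rough} shows that no such fixed norm works for rough coefficients. Sogn and Zulehner \cite{SoZ} obtain robust block diagonal preconditioners for boundary control, with $C^1$ splines and fourth order blocks. For the related Dirichlet control problem, Langer, L\"oscher, Steinbach and Yang \cite{LLSY} analyze a solver needing $O(h^{-1/2})$ iterations.

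We use several established ideas. The recursive Chebyshev scheme is the algebraic multilevel iteration of Axelsson and Vassilevski \cite{AV}, applied to a different hierarchy. The outer block structure is a constraint preconditioner \cite{KGW}. Solves near the boundary were used by Antonietti, Matalon and Verani \cite{AMV} in a one-level preconditioner for the biharmonic equation. The exponent $\eta$ comes from the familiar self-improvement of Hardy's inequality \cite{KZ}.

\section{Preconditioning}

\subsection{Block triangular preconditioner}\label{sec:def}

Put
\[
\ell=\max\{\beta^{1/3},h\},\qquad \sigma=\beta/\ell^2\le\ell\le1,
\]
and replace the control $u$ by the Robin datum
\begin{equation}\label{robin}
v=y|_\Gamma+\ell u\in W_h .
\end{equation}
This is an invertible change of variables. The state matrix becomes the positive definite matrix $K_\ell=K+\ell^{-1}M_\gamma$, with bilinear form and norm
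\[
a_\ell(y,z)=(a\nabla y,\nabla z)+\ell^{-1}(y,z)_\Gamma,\qquad \en z^2=a_\ell(z,z).
\]
The quadratic part of the objective is $\frac12Q(y,v)$, where
\[
Q(y,v)=\|y\|^2+\sigma\|v-y\|_\Gamma^2=\|y\|^2+\beta\|u\|_\Gamma^2 .
\]
With the rows ordered as in \cite{Wang}, the optimality system reads
\begin{equation}\label{perm}
\underbrace{\begin{pmatrix}
K_\ell&-\ell^{-1}N_\Gamma&0\\
-\sigma N_\Gamma^T&\sigma M_\Gamma&-\ell^{-1}N_\Gamma^T\\
M+\sigma M_\gamma&-\sigma N_\Gamma&K_\ell
\end{pmatrix}}_{\mathcal A}
\begin{pmatrix}y\\v\\p\end{pmatrix}
=\begin{pmatrix}\mathbf f\\0\\\mathbf g\end{pmatrix}.
\end{equation}
The control-to-state map is $E=\ell^{-1}K_\ell^{-1}N_\Gamma$. The reduced Hessian $H$ is defined by $v^THv=Q(Ev,v)$.

\paragraph{Strips}
For $w\ge4\ell$, let $V(w)$ be the span of a set of basis functions that includes every $\phi_i$ with $\delta(x_i)\le w$ and no $\phi_i$ with $\delta(x_i)>2w$. Then
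\begin{equation}\label{dim}
\dim V(w)\le Cwh^{-d},\qquad V(w)=V_h\ \text{ if }w\ge1 .
\end{equation}
Define $E_wv\in V(w)$ by
\begin{equation}\label{strip}
a_\ell(E_wv,z)=\ell^{-1}(v,z)_\Gamma\qquad\forall z\in V(w),
\end{equation}
and put
\[
H_w=\ell M_\Gamma+E_w^TME_w,\qquad \|v\|_{H_w}^2=\ell\|v\|_\Gamma^2+\|E_wv\|^2 .
\]
A product with $H_w$ requires two solves with a principal submatrix of $K_\ell$. All the matrices $H_w$ act on the same space $W_h$.

\paragraph{Recursion}
For a ratio $b\ge4$, let $w_j=4\ell b^j$, and let $J\ge0$ be the first index with $w_J\ge1$. Abbreviate $E_j=E_{w_j}$ and $H_j=H_{w_j}$, so that $E_J=E$. Given a degree $\nu$ and an interval $[\alpha_1,\alpha_2]\subset(0,\infty)$, define a polynomial $q$ by
\[
1-tq(t)=T_\nu\Big(\frac{\alpha_2+\alpha_1-2t}{\alpha_2-\alpha_1}\Big)\Big/T_\nu\Big(\frac{\alpha_2+\alpha_1}{\alpha_2-\alpha_1}\Big),
\]
where $T_\nu$ is the Chebyshev polynomial. Set
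\begin{equation}\label{rec}
B_{-1}=(\ell\diag M_\Gamma)^{-1},\qquad B_j=q(B_{j-1}H_j)B_{j-1},\quad j=0,\dots,J .
\end{equation}
Thus $B_j$ performs $\nu$ Chebyshev steps for $H_j$, preconditioned by $B_{j-1}$. The parameters are fixed in (\ref{par}) below and do not depend on $h$ or $\beta$. The preconditioner for $\mathcal A$ is
\begin{equation}\label{prec}
\mathcal P=\begin{pmatrix}
K_\ell&-\ell^{-1}N_\Gamma&0\\
0&B_J^{-1}&-\ell^{-1}N_\Gamma^T\\
0&0&K_\ell
\end{pmatrix}.
\end{equation}
Back substitution with $\mathcal P$ takes two solves with $K_\ell$ and one application of $B_J$.

\subsection{Analysis of the preconditioner}\label{sec:ana}

The main task is to compare the Hessians of two strips. Each proposition and theorem below is stated after its proof.

\paragraph{A Hardy inequality}
We first show that
\begin{equation}\label{hardy}
\Big\|\frac z{\delta+\ell}\Big\|\le C\en z\qquad\forall z\in H^1(\Omega).
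\end{equation}
Let $x\in\Gamma$ and $0<r\le4$. Since $\Omega$ is Lipschitz, there is a domain $\omega$ with $\Omega\cap B(x,2r)\subset\omega\subset\Omega\cap B(x,Cr)$ such that $r^{-1}\omega$ is a uniformly bi-Lipschitz image of a cube. For $r$ above a fixed threshold we take $\omega=\Omega$ instead. The set $\Gamma\cap B(x,r)$ has surface measure at least $cr^{d-1}$.

Rescale to $r=1$ and put $s=2d/(d+1)$. The Sobolev--Poincar\'e and trace inequalities bound $z$ minus its mean, in $L_2(\omega)$ and in $L_1(\Gamma\cap B(x,1))$, by $C\|\nabla z\|_{L_s(\omega)}$. Hence
\[
\|z\|_\omega\le C\|z\|_{\Gamma\cap B(x,1)}+C\|\nabla z\|_{L_s(\omega)} .
\]
As $\Gamma$ lies in finitely many hyperplanes, $\int_\omega\delta^{-1/2}\le C$. H\"older's inequality therefore gives $\|\nabla z\|_{L_s(\omega)}\le C\|\delta^{1/(4d)}\nabla z\|_\omega$. Scale back and sum over a maximal $r$-separated set of points $x\in\Gamma$. The result is
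\[
\int_{\{\delta<r\}}z^2\le Cr\|z\|_\Gamma^2+Cr^2\int_{\{\delta<Cr\}}(\delta/r)^{1/(2d)}|\nabla z|^2 .
\]
Multiplying by $r^{-3}$ and integrating over $\ell<r<4$ proves (\ref{hardy}).

Two consequences will be used. Functions in $V(w)$ are supported where $\delta+\ell\le3w$, and testing (\ref{strip}) with $E_wv$ bounds its energy. Thus
\begin{equation}\label{poin}
\|z\|\le C\min\{w,1\}\en z\quad(z\in V(w)),\qquad \en{E_wv}\le\ell^{-1/2}\|v\|_\Gamma .
\end{equation}

\paragraph{Nodal multipliers}
For a function $\chi$ on $[0,\infty)$, put $\chi_i=\chi(\delta(x_i))$. Let $\chi\odot z\in V_h$ have the nodal values $\chi_iz(x_i)$. This operation maps each $V(w)$ into itself, and $\chi\odot z=\chi(0)z$ on $\Gamma$. For an element $T$, let $L_T(\chi)$ be $h^{-1}$ times the oscillation of $\chi\circ\delta$ over the vertices of $T$. For all $y,z\in V_h$ we have
\begin{align}
|a_\ell(\chi\odot y,z)-a_\ell(y,\chi\odot z)|&\le C\sum_TL_T(\chi)\big(\|y\|_T\|\nabla z\|_T+\|\nabla y\|_T\|z\|_T\big),\label{comm}\\
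\en{\chi\odot z}^2&\le a_\ell(z,\chi^2\odot z)+C\sum_TL_T(\chi)^2\|z\|_T^2 .\label{ims}
\end{align}
The boundary terms cancel in both. For (\ref{comm}), let $\chi_T$ be the value of $\chi\circ\delta$ at one vertex of $T$. The inverse inequality gives
\begin{equation}\label{loc}
\|\nabla(\chi\odot y-\chi_Ty)\|_T\le CL_T(\chi)\|y\|_T ,
\end{equation}
and the terms containing $\chi_T$ cancel. For (\ref{ims}), use the identity
\[
a_\ell(\chi\odot z,\chi\odot z)-a_\ell(z,\chi^2\odot z)=-\frac12\sum_{i,j}K_{ij}(\chi_i-\chi_j)^2z(x_i)z(x_j)
\]
and the bound $Ch^{d-2}$ for the entries of the element stiffness matrices.

\paragraph{Cutting off a strip solution}
Let $\chi_w$ equal $1$ on $[0,w/2]$, vanish on $[w,\infty)$ and be linear in between. Let $\Sigma$ be the union of the elements with $L_T(\chi_w)\ne0$. Since $h\le w/4$, we have $w/4\le\delta\le5w/4$ on $\Sigma$. By (\ref{hardy}) and (\ref{loc}),
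\begin{equation}\label{cut}
\|z\|_\Sigma\le Cw\en z,\qquad \en{\chi_w\odot z}\le C\en z\qquad\forall z\in V_h .
\end{equation}
Now let $4\ell\le w\le W$ and $y=E_Wv$. Consider the residual
\[
R(z)=a_\ell(\chi_w\odot y,z)-\ell^{-1}(v,z)_\Gamma,\qquad z\in V_h .
\]
It depends only on the values of $z$ at nodes with $\delta\le2w$. We claim that
\begin{equation}\label{res}
|R(z)|\le Cw^{-1}\|y\|\,\en z .
\end{equation}
Take $\theta(t)=\min\{1,4t/w\}$. The function $\theta^2\odot y$ lies in $V(W)$ and vanishes on $\Gamma$, so $a_\ell(y,\theta^2\odot y)=0$. Also $\theta\odot y=y$ on $\Sigma$. Hence (\ref{ims}) yields the Caccioppoli inequality
\[
\|\nabla y\|_\Sigma\le Cw^{-1}\|y\| .
\]
Next, $\chi_w\odot z$ lies in $V(W)$ and equals $z$ on $\Gamma$. By (\ref{strip}),
\[
R(z)=a_\ell(\chi_w\odot y,z)-a_\ell(y,\chi_w\odot z).
\]
Now (\ref{comm}), the Caccioppoli inequality and (\ref{cut}) give (\ref{res}).

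\paragraph{From a wide strip to a thin one}
With $y=E_Wv$, put $e=\chi_w\odot y-E_wv\in V(w)$. Then $a_\ell(e,e)=R(e)$, so $\en e\le Cw^{-1}\|y\|$. By (\ref{poin}), $\|e\|\le C\|y\|$, and therefore
\begin{equation}\label{down}
\|E_wv\|\le C\|E_Wv\| .
\end{equation}

\paragraph{From a thin strip to a wide one}
Now take $y=E_wv$, and let $R$ be its residual, so that (\ref{res}) applies with $W=w$. For any $W\ge w$, put $e=\chi_w\odot y-E_Wv\in V(W)$. Then $a_\ell(e,z)=R(z)$ for all $z\in V(W)$, and in particular
\begin{equation}\label{err}
\en e\le Cw^{-1}\|y\| .
\end{equation}
Together with (\ref{poin}) this gives $\|e\|\le C(W/w)\|y\|$, which just fails to give a convergent cost series. To improve the exponent, use the weight
\[
\psi(t)=\big(\max\{t,2w\}/2w\big)^\eta,\qquad 0<\eta\le\tfrac12 .
\]
It satisfies $|\psi'(t)|\le2\eta\,\psi(t)/(t+\ell)$. On each element, $\psi\circ\delta$ and $\delta+\ell$ vary by a factor of at most $2$. Consequently
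\[
\sum_TL_T(\psi)^2\|e\|_T^2\le C\eta^2\Big\|\frac{\psi\odot e}{\delta+\ell}\Big\|^2\le C\eta^2\en{\psi\odot e}^2 ,
\]
with $C$ independent of $\eta$. Since $\psi=1$ at every node on which $R$ depends,
\[
a_\ell(e,\psi^2\odot e)=R(\psi^2\odot e)=R(\psi\odot e).
\]
Thus (\ref{ims}) and (\ref{res}) imply
\[
\en{\psi\odot e}^2\le Cw^{-1}\|y\|\,\en{\psi\odot e}+C\eta^2\en{\psi\odot e}^2 .
\]
Fix $\eta$ so that $C\eta^2\le1/2$. Then $\en{\psi\odot e}\le Cw^{-1}\|y\|$. At the nodes of $V(W)$ we have $(\delta+\ell)/\psi(\delta)\le4W^{1-\eta}w^\eta$. Using (\ref{hardy}) once more,
\[
\|e\|\le CW^{1-\eta}w^\eta\Big\|\frac{\psi\odot e}{\delta+\ell}\Big\|\le C(W/w)^{1-\eta}\|y\| .
\]
Hence $\|E_Wv\|\le C(W/w)^{1-\eta}\|E_wv\|$. Finally, for $w=4\ell$, (\ref{poin}) gives $\|E_wv\|^2\le C\ell\|v\|_\Gamma^2$, so $H_{4\ell}\simeq\ell M_\Gamma\simeq B_{-1}^{-1}$. With (\ref{down}), this proves the key estimate.

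\begin{proposition}\label{prop:key}
There are $\eta\in(0,1/2]$ and $0<c_1\le1\le c_2$, independent of $h$ and $\beta$, such that $c_1B_{-1}^{-1}\le H_{4\ell}\le c_2B_{-1}^{-1}$ and
\[
c_1H_w\le H_W\le c_2\,(W/w)^{2-2\eta}H_w\qquad\text{for all }\ 4\ell\le w\le W .
\]
\end{proposition}

\paragraph{The true Hessian}
Next we show that
\begin{equation}\label{true}
cH_J\le H\le H_J .
\end{equation}
Let $y=Ev$ and $u=(v-y|_\Gamma)/\ell$, so that $(a\nabla y,\nabla z)=(u,z)_\Gamma$ for all $z\in V_h$. Taking $z=y$ gives
\begin{equation}\label{energy}
a_0\|\nabla y\|^2\le(u,y)_\Gamma .
\end{equation}
In particular $(u,y)_\Gamma\ge0$, so $\|\ell u\|_\Gamma\le\|v\|_\Gamma$. Since $\sigma\le\ell$, the upper bound follows.

For the lower bound, we first check that
\begin{equation}\label{flux}
\ell^3\|u\|_\Gamma^2\le C\,v^THv .
\end{equation}
This is clear if $\ell^3=\beta$. If $\ell=h$, let $\tilde u\in V_h$ equal $u$ on $\Gamma$ and vanish at all other nodes. Inverse inequalities give
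\[
\|u\|_\Gamma^2=(a\nabla y,\nabla\tilde u)\le Ch^{-2}\|y\|\|\tilde u\|\le Ch^{-3/2}\|y\|\|u\|_\Gamma ,
\]
which implies (\ref{flux}). The scaled trace inequality and (\ref{energy}) yield
\[
\ell\|y\|_\Gamma^2\le C\|y\|^2+C\ell^2\|\nabla y\|^2\le C\|y\|^2+C\big(\ell^{3/2}\|u\|_\Gamma\big)\big(\ell^{1/2}\|y\|_\Gamma\big).
\]
Therefore $\ell\|y\|_\Gamma^2\le Cv^THv$. By (\ref{robin}) and (\ref{flux}), also $\ell\|v\|_\Gamma^2\le Cv^THv$. This proves (\ref{true}).

\paragraph{Spectrum and cost of the recursion}
Choose
\begin{equation}\label{par}
\alpha_1=\tfrac12c_1,\qquad \alpha_2=\tfrac32c_2b^{2-2\eta},\qquad \nu=\big\lceil(\alpha_2/\alpha_1)^{1/2}\big\rceil .
\end{equation}
Since $\nu=O(b^{1-\eta})$, we can fix $b\ge4$ such that $\nu\le b/2$. On $[\alpha_1,\alpha_2]$,
\[
|1-tq(t)|\le2\exp\big(-2\nu(\alpha_1/\alpha_2)^{1/2}\big)<\tfrac12 .
\]
The spectrum of $B_{-1}H_0$ lies in $[\alpha_1,\alpha_2]$. Whenever this holds for $B_{j-1}H_j$, the matrix $B_j$ is symmetric positive definite and the spectrum of $B_jH_j$ lies in $[1/2,3/2]$. By Proposition \ref{prop:key}, the spectrum of $B_jH_{j+1}$ then lies in $[\alpha_1,\alpha_2]$. Induction and (\ref{true}) place the spectrum of $B_JH$ in $[c,3/2]$.

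One application of $B_j$ uses $\nu$ applications of $B_{j-1}$ and $\nu-1$ products with $H_j$. So $B_J$ calls $B_j$ exactly $\nu^{J-j}$ times. By (\ref{dim}) and $w_J\le b$, the orders of all the systems solved add up to at most
\begin{equation}\label{cost}
2\nu\sum_{j=0}^J\nu^{J-j}\dim V(w_j)\le C\nu w_Jh^{-d}\sum_{i\ge0}(\nu/b)^i\le Cn .
\end{equation}
The remaining vector operations and sparse products obey the same bound.

\paragraph{The full system}
For $x=(y,v,p)$, put $z=y-Ev$ and
\[
\|x\|_*^2=\en z^2+v^THv+\en p^2 .
\]
In the variables $(z,v)$, the form $Q$ is positive semidefinite with blocks $Q_{zz}$, $Q_{zv}=Q_{vz}^T$ and $H$. By (\ref{hardy}), $Q_{zz}=M+\sigma M_\gamma\le CK_\ell$. The Cauchy--Schwarz inequality then gives $|z^TQ_{zv}v|\le C\en z(v^THv)^{1/2}$, and also
\begin{equation}\label{dom}
\|y\|^2+\beta\|u\|_\Gamma^2+\|p\|_{H^1(\Omega)}^2\le C\|x\|_*^2 .
\end{equation}
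In both $\mathcal A$ and $\mathcal P$, substitute $y=z+Ev$ and add $E^T$ times the third block row to the second. This turns them into
\begin{equation}\label{tri}
\begin{pmatrix}K_\ell&0&0\\Q_{vz}&H&0\\Q_{zz}&Q_{zv}&K_\ell\end{pmatrix}
\qquad\text{and}\qquad\diag(K_\ell,B_J^{-1},K_\ell),
\end{equation}
respectively. In particular $\mathcal A$ is nonsingular, also for $\beta=0$. In the new variables, $\mathcal G=\mathcal P^{-1}\mathcal A$ is block lower triangular with diagonal blocks $I$, $B_JH$, $I$. The bounds above give $\|\mathcal G\|_*+\|\mathcal G^{-1}\|_*\le C$.

The matrix $I-\mathcal G$ maps into the invariant subspace $\{z=0\}$ and annihilates the vectors with $z=0$ and $v=0$. Moreover, $B_JH$ is self-adjoint in the $H$ inner product. For every polynomial $\pi$ it follows that
\[
\|(I-\mathcal G)\pi(\mathcal G)(I-\mathcal G)\|_*\le\|I-\mathcal G\|_*^2\max_{c\le t\le3/2}|\pi(t)| .
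\]
The choice $\pi(t)=(1-2t/3)^{k-2}$ bounds the $k$th GMRES residual. We have proved the main result.

\begin{theorem}\label{thm:main}
Consider the problem (\ref{obj})--(\ref{state}), discretized as in Section 2.1, and choose the parameters as in (\ref{par}). There are constants $c,C>0$ and $\varrho<1$, independent of $h$ and of $\beta\in[0,1]$, with the following properties.
\begin{enumerate}
\item The eigenvalues of $\mathcal P^{-1}\mathcal A$ are $1$, counted $2n$ times, and those of $B_JH$, which lie in $[c,3/2]$.
\item The GMRES iterates for $\mathcal P^{-1}\mathcal A$ in the inner product of $\|\cdot\|_*$ satisfy $\|x-x_k\|_*\le C\varrho^k\|x-x_0\|_*$.
\item One application of $\mathcal P^{-1}$ consists of $O(n)$ operations and of solves with principal submatrices of $K_\ell$ whose orders add up to at most $Cn$.
\end{enumerate}
\end{theorem}

If a solve of order $m$ costs $F(m)$ and $F(m)/m$ is nondecreasing, the preconditioner therefore costs $O(F(n))$. The inner product needs one more solve with $K_\ell$ per vector. Since $h\le\ell\le1$, the norm $\|\cdot\|_*$ is equivalent to the Euclidean norm up to fixed powers of $h$. Hence Euclidean GMRES reduces the residual by a factor $\varepsilon$ in $O(1+\log(1/(h\varepsilon)))$ steps, again uniformly in $\beta$.

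\subsection{Inexact solves and linear complexity}

Suppose now that the mesh is the last of a sequence $\mathcal T_0,\dots,\mathcal T_L$ obtained by uniform, shape regular refinement of a fixed mesh resolving $\Gamma$ and $\Gamma_D$. The mesh sizes are $h_m\simeq2^{-m}$. For $D=\Gamma_D$ or $D=\Gamma_D\cup\Gamma$, let $V_m^D$ be the space of linear elements on $\mathcal T_m$ vanishing on $D$. We use the standard multilevel estimates \cite{BY,Osw}
\begin{align}
\sum_{m=0}^Lh_m^{-2}\min_{z_m\in V_m^D}\|z-z_m\|^2&\le C\|z\|_{H^1(\Omega)}^2&&(z\in V_L^D),\label{ml1}\\
\Big\|\sum_{m=0}^Lz_m\Big\|_{H^1(\Omega)}^2&\le C\sum_{m=0}^Lh_m^{-2}\|z_m\|^2&&(z_m\in V_m^D).\label{ml2}
\end{align}

\paragraph{A preconditioner for each strip}
Given $w\ge4\ell$, let $k$ be the first level with $h_k\le w$. Let $\Omega_w$ be the union of the closed elements of $\mathcal T_k$ that meet $\{\delta\le w\}$. Take for $V(w)$ the functions in $V_h$ that vanish outside $\Omega_w$. This is an admissible choice in Section \ref{sec:def}.

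Put $U_m=V_m^{\Gamma_D}$ if $h_m\le\ell$ and $U_m=V_m^{\Gamma_D\cup\Gamma}$ otherwise. These spaces are nested, and $U_L=V_h$. Define the BPX preconditioner \cite{BPX}
\[
C_w=\sum_{m=k}^Lh_m^{2-d}\sum_\phi\phi\phi^T ,
\]
where $\phi$ runs over the nodal basis functions of $U_m$ supported in $\Omega_w$. Restrictions and prolongations inside the strip apply $C_w$ in $O(wh^{-d})$ operations. By the additive Schwarz identity, $z^TC_w^{-1}z$ is equivalent to the minimum of $\sum_{m\ge k}h_m^{-2}\|z_m\|^2$ over all decompositions $z=\sum_{m\ge k}z_m$ with $z_m\in U_m\cap V(w)$. We show that
\begin{equation}\label{bpx}
z^TC_w^{-1}z\simeq\en z^2\qquad\forall z\in V(w).
\end{equation}

For any such decomposition, (\ref{ml2}) bounds $\|\nabla z\|^2$. Only the levels with $h_m\le\ell$ contribute on $\Gamma$, so
\[
\ell^{-1}\|z\|_\Gamma^2\le C\ell^{-1}\Big(\sum_{h_m\le\ell}h_m^{-1/2}\|z_m\|\Big)^2\le C\sum_mh_m^{-2}\|z_m\|^2 .
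\]
This proves one direction.

For the other, let $z'=\theta\odot z$ with $\theta(t)=\min\{1,t/\ell\}$. Then $z'$ vanishes on $\Gamma$. By (\ref{hardy}) and (\ref{loc}), $\|z'\|_{H^1(\Omega)}\le C\en z$ and $\|z-z'\|\le C\ell\en z$. Applying (\ref{ml1}) to $z$ for $h_m\le\ell$ and to $z'$ for $h_m>\ell$ gives
\begin{equation}\label{approx}
\sum_mh_m^{-2}\min_{z_m\in U_m}\|z-z_m\|^2\le C\en z^2 .
\end{equation}
For each node of $U_m$, $m\ge k$, select an element of $\mathcal T_m$ containing it. Choose one that is not contained in $\Omega_w$ whenever possible. Let the value of $\Pi_mz$ at the node be that of the $L_2$ projection of $z$ onto linear polynomials on the selected element. Then $\Pi_m$ is a uniformly $L_2$-bounded projection onto $U_m$, and it maps $V(w)$ into itself. Take $z_k=\Pi_kz$ and $z_m=(\Pi_m-\Pi_{m-1})z$ for $m>k$. The first term is bounded by (\ref{poin}), because $h_k\simeq\min\{w,1\}$, and the others by (\ref{approx}). This proves (\ref{bpx}).

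\paragraph{Approximate states}
By (\ref{bpx}), damped Richardson iteration for (\ref{strip}) with the preconditioner $C_w$ contracts the error in $\en\cdot$ by a fixed factor $\varrho_0<1$. Let $\widetilde E_0v$ be the result of $s$ steps on $V(w_0)$, starting from zero. For $j\ge1$, let $\widetilde E_jv$ be the result of $s$ steps on $V(w_j)$, starting from $\chi_{w_{j-1}}\odot\widetilde E_{j-1}v$. These maps are linear. Both $\widetilde E_j$ and its transpose cost $O(sw_jh^{-d})$ operations, since the widths form a geometric sequence.

Given $\epsilon_0\in(0,1]$, there is an $s$, independent of $h$, $\beta$ and $j$, such that
\begin{equation}\label{fmg}
w_j\en{(\widetilde E_j-E_j)v}\le\epsilon_0\|v\|_{H_j} .
\end{equation}
For $j=0$, the initial error satisfies $w_0\en{E_0v}\le4\|v\|_{H_0}$ by (\ref{poin}). For $j\ge1$, assume (\ref{fmg}) at level $j-1$. The initial error is
\[
\chi_{w_{j-1}}\odot(\widetilde E_{j-1}-E_{j-1})v+\big(\chi_{w_{j-1}}\odot E_{j-1}v-E_jv\big).
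\]
By (\ref{cut}), (\ref{err}) and Proposition \ref{prop:key}, its norm is at most
\[
Cw_{j-1}^{-1}\|v\|_{H_{j-1}}\le Cb\,w_j^{-1}\|v\|_{H_j} .
\]
It therefore suffices that $\max\{4,Cb\}\varrho_0^s\le\epsilon_0$.

By (\ref{poin}) and (\ref{fmg}), we can fix $\epsilon_0$, independently of $b$, so that $\|(\widetilde E_j-E_j)v\|\le\frac12\|v\|_{H_j}$. Then $\widetilde H_j=\ell M_\Gamma+\widetilde E_j^TM\widetilde E_j$ satisfies $\frac14H_j\le\widetilde H_j\le\frac94H_j$. So Proposition \ref{prop:key} holds for the $\widetilde H_j$, with the constants $c_1/9$ and $9c_2$. Choose first $b$ and $\nu$ for these constants, and then $s$. The recursion (\ref{rec}) with $\widetilde H_j$ in place of $H_j$ produces $\widetilde B_J\simeq H^{-1}$. By (\ref{cost}), it is applied in $O(n)$ operations.

\paragraph{The outer iteration}
Let $\mathcal A_s$ be the symmetric matrix obtained by exchanging the first and last block rows of $\mathcal A$. Define
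\[
\mathcal B=\mathcal S\,\diag(C_{w_J},\widetilde B_J,C_{w_J})\,\mathcal S^T,\qquad \mathcal S(z,v,p)=(z+\widetilde E_Jv,\,v,\,p).
\]
From (\ref{true}), (\ref{bpx}) and (\ref{fmg}) we get $x^T\mathcal B^{-1}x\simeq\|x\|_*^2$. By (\ref{tri}) and the bounds on its blocks, $\mathcal A_s$ and its inverse are uniformly bounded between $\|\cdot\|_*$ and the dual norm. The spectrum of $\mathcal B\mathcal A_s$ thus lies in $[-C,-c]\cup[c,C]$, and MINRES converges at a fixed linear rate in $\|\cdot\|_*$. By (\ref{dom}) and duality, the solution satisfies $\|x\|_*\le C(\|y_d\|+\|f\|)$. Setting up the strips and transfer operators takes $O(n+\sum_jw_jh^{-d})=O(n)$ operations. This proves the following theorem.

\begin{theorem}\label{thm:linear}
In the setting of Theorem \ref{thm:main}, let the mesh be obtained by uniform refinement as above, and let $(y,u,p)$ solve the assembled system (\ref{kkt}). For $0<\varepsilon\le1/2$, MINRES with the preconditioner $\mathcal B$ computes $(\hat y,\hat u,\hat p)$ with
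\[
\|y-\hat y\|+\beta^{1/2}\|u-\hat u\|_\Gamma+\|p-\hat p\|_{H^1(\Omega)}\le\varepsilon\,(\|y_d\|+\|f\|)
\]
in at most $Cn\log(1/\varepsilon)$ arithmetic operations, including the setup. The constant is independent of $h$ and of $\beta\in[0,1]$, and depends on $a$ only through $a_0$ and $a_1$.
\end{theorem}

\subsection{Parabolic problems}

Let $\tau$ be a time step and $\bar M$ the lumped mass matrix. Let $K^k$, $k=1,\dots,n_t$, be stiffness matrices for arbitrary coefficients $a^k$ satisfying the assumptions on $a$. With $y^0$ given, we minimize
\[
\frac\tau2\sum_{k=1}^{n_t}\big(\|y^k-y_d^k\|^2+\beta\|u^k\|_\Gamma^2\big)
\]
subject to
\begin{equation}\label{euler}
\tau^{-1}\bar M(y^k-y^{k-1})+K^ky^k=N_\Gamma u^k+\mathbf f^k .
\end{equation}
Apply (\ref{robin}) at every time step, and sum all inner products and squared norms over $k$. This includes $\en\cdot^2$, formed with $a^k$ at step $k$. Replace the form $a_\ell$ by
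\[
\sum_ka_\ell^k(y^k,z^k)+\mathfrak t(y,z),\qquad \mathfrak t(y,z)=\tau^{-1}\sum_k(z^k)^T\bar M(y^k-y^{k-1}),
\]
where now $y^0=0$. The definitions of $E_w$, $H_w$, $H$ and $B_J$ carry over. The map $E_w$ is a forward sweep on a strip, and $E_w^T$ is a backward sweep.

Since $\bar M$ is diagonal and the multipliers do not depend on time,
\[
\mathfrak t(z,z)\ge0,\qquad \mathfrak t(\chi\odot y,z)=\mathfrak t(y,\chi\odot z).
\]
The second property leaves (\ref{comm}) unchanged. Together they give $\mathfrak t(z,\chi^2\odot z)\ge0$, so (\ref{ims}) also holds. Apart from these two estimates and the spatial estimates (\ref{hardy}) and (\ref{loc}), the proof of Proposition \ref{prop:key} uses only the spatial locality of the form and $\en z^2\le a_\ell(z,z)$. Both remain true, and hence so does the proposition.

Inequality (\ref{energy}) also follows from $\mathfrak t(y,y)\ge0$. The only change in the proof of (\ref{true}) concerns (\ref{flux}) when $\beta<h^3$. There the factor $h^{-2}$ becomes $h^{-2}+\tau^{-1}$, which is at most $2h^{-2}$ if $\tau\ge h^2$. The analysis of the recursion is unchanged, and we obtain the following.

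\begin{theorem}\label{thm:par}
For the problem (\ref{euler}), let $\beta\in[0,1]$ and assume $\tau\ge h^2$ or $\beta\ge h^3$. Then the spectrum of $B_JH$ lies in $[c,3/2]$, so preconditioned conjugate gradients for $H$ converges at a fixed rate. One application of $B_J$ consists of $O(nn_t)$ operations and of forward and backward sweeps on strips with at most $Cnn_t$ space-time unknowns in total. The constants are independent of $h$, $\tau$, $n_t$ and $\beta$.
\end{theorem}

\section{Model problems}

The two examples below are computed analytically for the continuous problem; no numerical experiments are reported. As in the first test of \cite{Wang}, $\Omega=(0,1)^2$, $\Gamma$ is the top side and $\Gamma_D$ consists of the other three sides. We take $0<\beta\le1$ and $\ell=\beta^{1/3}$.

\subsection{Test problem 1: the size of the constants}

Let $a=I$, and use the strips $\{\delta<w\}$ with $0<w\le1$. The functions $\sin kx_1$, $k\in\pi\mathbb N$, diagonalize $H_w$. The eigenvalues are $\ell+\mu$, where
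\[
\mu=\frac G{(1+\ell\Lambda)^2},\qquad G=\int_0^w\frac{\sinh^2k(w-t)}{\sinh^2kw}\,dt,\qquad \Lambda=k\coth kw .
\]
With $s=kw$,
\[
G\Lambda=\frac12-\frac{s\cosh s-\sinh s}{2\sinh^3s}\in\Big[\frac13,\frac12\Big].
\]
The function $\mu$ increases with $w$, decreases with $k$, and is homogeneous of degree one in $(w,\ell,1/k)$. Euler's identity gives
\[
0\le w\,\partial_w\mu=\mu-\ell\,\partial_\ell\mu+k\,\partial_k\mu\le\mu+2\ell G\Lambda\le\mu+\ell .
\]
Hence $H_w\le H_W\le(W/w)H_w$. This is Proposition \ref{prop:key} with $c_1=c_2=1$ and $\eta=1/2$.

Take $b=4$, $\nu=3$ and $w_j=4^{j-J}$, where $J\ge0$ is minimal with $w_0\le\ell$. At $w_0$ we have $\mu\le w_0^3/(3(w_0+\ell)^2)\le\ell/12$, so we may start from $B_0=\ell^{-1}I$. If $B_{j-1}H_{j-1}$ has condition number at most $5/4$, then $B_{j-1}H_j$ has condition number at most $5$. Since $T_3(3/2)=9$, three Chebyshev steps on the corresponding interval restore the bound $10/8=5/4$.

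With $w=1$ and $\xi=\ell\Lambda$, the ratio of the eigenvalues of $H$ and $H_J$ is
\[
\frac{G+\ell\xi^2}{G+\ell(1+\xi)^2}\ge\frac{1+3\xi^3}{1+3\xi(1+\xi)^2}\ge\frac14 .
\]
Thus $B_JH$ has condition number at most $5$ for every $\beta\in(0,1]$. The strips solved in one application have total area less than $4\sum_{i\ge0}(3/4)^i=16$.

The substitution (\ref{robin}) is essential here. In the variable $u$, the strip Hessian has the eigenvalues $\beta+G/\Lambda^2$, and $G/\Lambda^2\approx w^3/3$ for small $kw$. The Chebyshev degree would be of order $b^{3/2}$, and the series (\ref{cost}) would diverge.

\subsection{Test problem 2: a rough coefficient}\label{sec:rough}

For a large integer $m$, put
\[
\Phi(x_1)=x_1+\frac{\sin2\pi mx_1}{4\pi m},\qquad a=\diag(1/\Phi',\Phi'),\qquad \beta=m^{-3}.
\]
The eigenvalues of $a$ lie in $[1/2,2]$. The function $p=\sin(\pi\Phi(x_1))\sin(\pi x_2/2)$ vanishes on $\Gamma_D$, has zero flux on $\Gamma$, and satisfies $-\nabla\cdot(a\nabla p)=\frac54\pi^2\Phi'p$. By Green's formula, the state of any control $u$, with $f=0$, obeys $\|y\|\ge c|(u,p)_\Gamma|$.

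For $u=\sin(2\pi mx_1)\cos(\pi x_1)$, Taylor expansion gives
\[
(u,p)_\Gamma=\frac1{16m}+O(m^{-2}).
\]
So $\|y\|^2+\beta\|u\|_\Gamma^2\ge cm^{-2}$. For the coefficient $I$, the same control gives at most $Cm^{-3}$, since it has only the frequencies $(2m\pm1)\pi$. For $u=\sin\pi x_1$, both quadratic forms are of order one.

The two reduced Hessians in the variable $u$ therefore have relative condition number at least $c\beta^{-1/3}$. Any single symmetric positive definite preconditioner has condition number at least $c\beta^{-1/6}$ for one of them. In particular, no combination of Sobolev norms of $u$ chosen independently of the coefficient is robust on the class covered by Theorem \ref{thm:main}.

\section{Conclusion}

A Robin substitution and a recursion over boundary strips give a block triangular preconditioner for Neumann boundary control that is robust in the mesh size and the regularization parameter. On uniformly refined meshes, its inexact version has linear complexity. The analysis rests on the Hardy and Caccioppoli inequalities, so it covers mixed boundary conditions, nonconvex polytopes and measurable coefficients, as well as the parabolic problem of Theorem \ref{thm:par}. The constants, including $b$ and $\nu$, depend on the geometry and on the ellipticity bounds, and we have computed them only for the square. High contrast, graded meshes, partial observation and control constraints are not covered.

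\end{document}
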